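# Fair Data Pre-Processing with Inadmissible Attributes: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-processing for justifiable fairness normally cuts every inadmissible attribute off from the label. Latent-augmented policies try to keep part of the signal that these attributes carry. We ask how much any method can keep. We study exact fairness in discrete causal models where the sensitive attribute is a parent of every inadmissible attribute and hidden attributes are independent roots.

The answer is governed by Shearer's bound, the optimal form of the Lovász local lemma. On every such DAG, the relative dimension of the space of fair classifiers is at least the Shearer value of an explicit graph. If every edge between inadmissible attributes is confounded and the hidden attributes have enough states, this is tight for almost all parameters up to $O(k^{-1/6})$, where $k$ is the smallest inadmissible domain size.

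For a fixed DAG with many sensitive groups and domain sizes proportional to their number, we prove a zero–one law, with or without hidden attributes. For almost all parameters, and away from the boundary, some fair classifier uses an attribute if and only if that attribute and its ancestors along inadmissible paths satisfy Shearer's condition. For complete DAGs with one hidden common parent, we determine the generic dimension exactly at all sizes.

## 1 Introduction

Justifiable fairness [2] requires that changing the sensitive attribute leave the distribution of the decision unchanged whenever the admissible attributes, and any set of other attributes, are held fixed by intervention. The usual way to guarantee it is to block every path from the sensitive attribute to the decision that avoids the admissible attributes. This discards all the information in the inadmissible attributes.

Zheng, Jiang and Tan [1] observe that the loss is serious when the attribute space is imperfect. An ambiguous attribute may be declared inadmissible out of caution. A legitimate factor may be absent and visible only through inadmissible attributes. Their framework, LatentPre, tries to recover such signal through a latent attribute that is independent of the sensitive attributes.

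### 1.1 Using Inadmissible Attributes Fairly

Salimi et al. [2, Theorem 3.5] show that blocking paths is necessary when the distribution, including the decision, is faithful to the causal graph. But a classifier is designed, and its designer can arrange the cancellations that faithfulness excludes. The next two examples show that this is possible in some models and impossible in others.

**Example 1 (Recoverable signal).** Two groups live in three zip codes, in proportions $(\frac12,\frac14,\frac14)$ and $(\frac14,\frac14,\frac12)$. A rule that flags exactly the second zip code flags a quarter of each group. It is justifiably fair although it reads only an inadmissible attribute. Any two distributions on three values admit a nonconstant randomized rule of this kind.

**Example 2 (An independent latent attribute is not enough).** Let $S$ and $L$ be independent bits with $\mathbb P[L=1]=\frac13$. Given $S=s$ and $L=l$, two inadmissible bits equal 1 with probability $(1+s+l)/4$, and the label equals 1 with probability $(1+2l)/4$, all independently. This distribution obeys the latent-augmented policy of [1]. Fixing one bit and intervening on $S$ shows that a fair classifier must ignore the other bit. Hence only constant classifiers are fair. In particular, a classifier that reproduces the conditional distribution of the label is not.

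The question is therefore which attributes a fair classifier can use, and how much of their signal it can keep.

### 1.2 Contributions

Let $r$ be the number of sensitive groups. Give an inadmissible attribute with $k_v$ values the weight $p_v=(r-1)/k_v$. We show that the fairness constraints behave like the worst possible system of bad events in the Lovász local lemma.

- **How much can be kept (Theorem 1).** The relative dimension of the space of fair classifiers is always at least the Shearer value of a conflict graph built from the DAG. If every edge between inadmissible attributes is confounded and the hidden attributes have enough states, this is generically tight up to $11k^{-1/6}$. With arbitrary hidden attributes, or none, the generic value approaches the Shearer value of the DAG's own skeleton with weights $p_v$ as $r,k\to\infty$. The errors do not depend on the size of the DAG.
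- **Which attributes can be used (Theorem 2).** Take a fixed DAG, large $r$, and weights bounded away from $0$ and $\infty$. If an attribute and its inadmissible ancestry lie strictly inside Shearer's region, some fair classifier uses it. If they lie strictly outside, then generically no fair classifier depends on it at all.
- **An exact answer for dense graphs (Theorem 3).** For complete DAGs with one hidden common parent, a recursion gives the generic dimension for all domain sizes, all $r$ and any number of hidden states. For example, with two groups and ten values per attribute, exactly the first seven attributes can be used.

The upper bounds apply to every method, even one that knows the true causal model.

**Challenges.** There are exponentially many interventions, and their constraints are linearly dependent. The constraints are also far from generic, because each is built from tables that read only an attribute's parents. Finally, a small space of fair classifiers could still involve every attribute, so a dimension estimate alone gives no impossibility result.

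**Technical overview.** The lower bound is Shearer's induction applied to dimensions. For the upper bound, we evaluate the constraints at random complex parameters and use them repeatedly to express one value of a classifier through others. The resulting expressions are indexed by words in partially commuting letters and are nearly orthogonal. Their total weight approximates the reciprocal of the Shearer value. Two further batches of constraints then turn a small dimension into exact independence from an attribute.

**Roadmap.** Sections 2 and 3 give the background and the problem. Section 4 constructs the conflict graph, and Section 5 proves the theorems. Section 6 discusses related work, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Causal DAGs

The observed features are a sensitive attribute $S\in\{1,\dots,r\}$, a set $\mathcal A$ of admissible attributes and a set $\mathcal I$ of $m$ inadmissible attributes. Several sensitive attributes are merged into one, so $r\ge2$ counts intersectional groups. We write $\rho=r-1$. We count the "additional" attributes of [1] as admissible.

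All domains are finite. Attribute $v\in\mathcal I$ takes values $0,\dots,k_v-1$, with $k_v\ge2$, and $k=\min_vk_v$. A *cell* is a joint value $x$ of $\mathcal A\cup\mathcal I$, and $N$ is the number of cells.

The causal DAG may also contain hidden attributes. These are mutually independent roots, with joint value $L$. We assume that $S$ is a parent of every $v\in\mathcal I$, as it is for the attributes modeled in [1]. Let $\mathrm{pa}(v)$ be the other observed parents of $v$. For $J\subseteq\mathcal I$, put $J^+=J\cup\bigcup_{v\in J}\mathrm{pa}(v)$.

A *world* is a choice of distributions for the hidden attributes and of conditional probability tables $\theta_v$ for $v\in\mathcal I$. If we set $S=s$ and fix all features outside $J$ to $x_{-J}$, then $J$ takes the value $x_J$ with probability
$$Q^s_J(x)=\mathbb E_L\prod_{v\in J}\theta_v\big(x_v\mid s,x_{\mathrm{pa}(v)},L\big).$$
This depends on $x$ only through $x_{J^+}$.

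### 2.2 Justifiable Fairness

A classifier, possibly randomized, is described by its probability $f$ of returning 1 given the observed features.

**Definition 1 ([2]).** A classifier is *justifiably fair*, or simply *fair*, if for every $\mathcal K$ with $\mathcal A\subseteq\mathcal K\subseteq\mathcal A\cup\mathcal I$ and every value $x_{\mathcal K}$, its output distribution under $\mathrm{do}(S=s,\mathcal K=x_{\mathcal K})$ does not depend on $s$.

The largest $\mathcal K$ forces $f$ to ignore $S$, so $f$ is a function on cells. The other choices of $\mathcal K$ require, for every nonempty $J\subseteq\mathcal I$ and every $s\ge2$,
$$\sum_{x_J}\big(Q^s_J(x)-Q^1_J(x)\big)f(x)=0\qquad\text{for all }x_{-J}.\tag{1}$$

### 2.3 Generic Dimension

We parametrize a world by omitting, from each distribution and each table row, the probability of the value 0. Normalization determines that entry. "Almost every" refers to Lebesgue measure on these parameters, with the graph and all numbers of states fixed.

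**Lemma 1.** *Consider a homogeneous linear system whose coefficients are real polynomials in the parameters. Its solution space has the same dimension in almost every world. This dimension is the minimum over all complex values of the parameters.*

*Proof.* A largest minor that is not identically zero vanishes only on a null set. ∎

### 2.4 Shearer's Bound

Let $H$ be a graph with positive vertex weights $z_\ell$. For a vertex set $U$, put
$$q(U)=\sum_{I\subseteq U\text{ independent}}\ \prod_{\ell\in I}(-z_\ell).$$
If $\ell\notin U$ and $U'$ consists of the non-neighbors of $\ell$ in $U$, then
$$q(U\cup\{\ell\})=q(U)-z_\ell\,q(U').\tag{2}$$

*Shearer's condition* is that $q(U)>0$ for all $U$. The *Shearer value* $\mathrm{Sh}(H,z)$ is $q(V(H))$ if this condition holds, and 0 otherwise. For $z_\ell\le 1$, it is the least possible probability of avoiding events with probabilities $z_\ell$ and dependency graph $H$ [3].

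The polynomial $q(V(H))$ is affine in each weight, and its values at the corners of $\prod_\ell[0,z_\ell]$ are the numbers $q(U)$. So Shearer's condition says that it is positive on this whole box. In particular, lowering weights preserves the condition.

Call two words over $V(H)$ *equivalent* if one is obtained from the other by swapping consecutive letters that are distinct and non-adjacent. A word is *normal* if it is lexicographically least in its class. Every factor (contiguous subword) of a normal word is normal. Let $z_w$ be the product of the weights of the letters of $w$.

The Cartier–Foata identity [4] states that $q(U)\sum_wz_w=1$ as formal power series, where $w$ ranges over the normal words on $U$. Applying it to every $U$ gives
$$\sum_{w\text{ normal}}z_w<\infty\quad\Longrightarrow\quad \mathrm{Sh}(H,z)=\Big(\sum_{w\text{ normal}}z_w\Big)^{-1}.\tag{3}$$

## 3 Problem Statement

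Let $\mathcal F$ be the space of real solutions of (1). It contains the constants, so it is spanned by fair classifiers. The *fair share* of a world is
$$\sigma=\dim\mathcal F/N.$$
An attribute $v\in\mathcal I$ is *usable* if some $f\in\mathcal F$ depends on $x_v$. Blocking paths keeps only the functions of $\mathcal A$, whose share is $\prod_vk_v^{-1}$. Our problem is to determine $\sigma$ and the usable attributes.

The fair share measures what pre-processing can keep in three ways. Call a finite-valued randomized function $Z$ of the features a *fair attribute* if the indicator of each event $Z=z$ is a fair classifier. Every classifier computed from $Z$ and $\mathcal A$ is then fair.

**Proposition 1.** *In every world the following hold.*

1. *The largest number of states of a fair attribute whose functions $\mathbb P[Z=z\mid x]$ are linearly independent is $\sigma N$.*
2. *For almost every table $\eta\in[0,1]^N$ of label probabilities, no fair classifier agrees with $\eta$ on more than $\sigma N$ cells. Agreement on $\sigma N$ cells is possible whenever $\eta$ is close enough to the constant $\frac12$.*
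3. *Give each cell an independent uniformly random label, and weight the cells equally. The expected accuracy of the best fair classifier lies between $\frac12+\frac{\sigma}{17\sqrt{\ln(6/\sigma)}}$ and $\frac12+\frac{\sqrt\sigma}2$.*

*Proof.* Let $d=\sigma N$.

(1) The functions lie in $\mathcal F$, so there are at most $d$. Conversely, take a basis $1,f_2,\dots,f_d$. Use the functions $1/d+\epsilon f_i$ for small $\epsilon$, together with one minus their sum.

(2) The restriction of $\mathcal F$ to any $d+1$ cells is a proper subspace. On some set of $d$ cells, restriction is a bijection. Its inverse is continuous and preserves constants.

(3) Write the labels as signs $y$. Put $K=\mathcal F\cap[-1,1]^N$ and $R=\mathbb E\max_{g\in K}\langle g,y\rangle$. The expected accuracy is $\frac12+R/(2N)$. Projecting $y$ onto $\mathcal F$ and applying Cauchy–Schwarz gives $R\le\sqrt{Nd}$.

Every $d$-dimensional central section of $[-1,1]^N$ has volume at least $2^d$ [5]. By Urysohn's inequality, the Gaussian width of $K$ is at least that of a ball of this volume, which is at least $\sqrt{2d/(\pi e)}\sqrt{2d/\pi}\ge d/3$. Split a Gaussian vector into its entries of size at most $t$ and the rest. By convexity, the width is at most $tR+Ne^{-t^2/2}$. Taking $t=\sqrt{2\ln(6/\sigma)}$ gives $R\ge d/(6t)$. ∎

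## 4 The Structure of Fairness Constraints

### 4.1 The Conflict Graph

**First-cut bound.** Counting the equations in (1) gives
$$\sigma\ge1-\rho\Big(\prod_v(1+1/k_v)-1\Big).$$
This ignores the DAG. On sparse graphs it is wasteful, because many equations are redundant.

**Refinement by the graph.** Call two inadmissible attributes *linked* if they are joined by an edge or have a common hidden parent. A *cluster* is a nonempty subset of $\mathcal I$ that is connected by links. A *test* is a pair $\ell=(J,s)$, where $J$ is a cluster and $s\ge2$. It stands for the equations (1) for this pair. We write $J_\ell=J$ and give the test the weight
$$z_\ell=\prod_{v\in J}1/k_v.$$
For a set $\mathcal T$ of tests, let $\mathcal F(\mathcal T)$ be the solution space of their equations.

The tests imply all of (1). Indeed, suppose that no link joins the disjoint sets $J_1$ and $J_2$. Then $Q^s_{J_1\cup J_2}=Q^s_{J_1}Q^s_{J_2}$, and neither factor reads the other set. So $s$ can be replaced by 1 in one factor at a time.

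Two distinct tests *conflict* if their clusters intersect or are joined by an edge of the DAG. Let $\mathrm{Sh}(\mathcal T)$ be the Shearer value of the conflict graph on $\mathcal T$. We write $\varphi$ for this value on all tests, and $\varphi_1$ for its value on the *singleton tests*, those with $|J|=1$.

An independent set contains at most one singleton test per attribute. By the box form of Shearer's condition,
$$\varphi_1=\mathrm{Sh}(\text{skeleton of the DAG on }\mathcal I,\ p),\qquad p_v=\rho/k_v.$$

### 4.2 The Resulting Pre-Processing

Suppose that the distributions $Q^s_J$ are known. Let $\mu$ be the distribution of cells and $\eta$ the raw label probabilities. Minimizing $\sum_x\mu(x)|f(x)-\eta(x)|$ over $f\in\mathcal F\cap[0,1]^N$ is a linear program.

Redraw the labels according to its solution. A classifier that reproduces the new conditional label distribution is then fair in the original world, and no fair table is closer to $\eta$. With hidden attributes, observational data need not determine $Q^s_J$. The next section describes the feasible set of this program, and hence the limits of any method.

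## 5 Analysis

### 5.1 The Fair Share

The first lemma follows Shearer's induction, in the form for subspaces due to Sattath et al. [7].

**Lemma 2.** *In every world, $\dim\mathcal F(\mathcal T)\ge N\,\mathrm{Sh}(\mathcal T)$ for every set $\mathcal T$ of tests.*

*Proof.* We may assume Shearer's condition. Write $D(U)=\dim\mathcal F(U)$. Fix $U\subseteq\mathcal T$ and $\ell=(J,s)\in\mathcal T\setminus U$. Let $U'$ consist of the tests in $U$ that do not conflict with $\ell$.

The equations of $U'$ neither sum over $x_J$ nor have coefficients that depend on it. Hence $\mathcal F(U')=\mathbb R^{\mathrm{Dom}(J)}\otimes E$, where $E$ is a space of functions of $x_{-J}$ with $\dim E=z_\ell D(U')$. These equations sum over no attribute of $J^+$, so $E$ is closed under multiplication by functions of $x_{J^+\setminus J}$.

The left side of (1) therefore maps $\mathcal F(U)\subseteq\mathcal F(U')$ into $E$. Its kernel is $\mathcal F(U\cup\{\ell\})$, so
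$$D(U\cup\{\ell\})\ge D(U)-z_\ell D(U').$$

We show by induction on $|U|$ that adding a test does not decrease $D/q$. The induction hypothesis gives $D(U')/q(U')\le D(U)/q(U)$. By (2), the right side above is then at least $q(U\cup\{\ell\})D(U)/q(U)$. Since $D(\emptyset)/q(\emptyset)=N$, the lemma follows. ∎

For the upper bound we first analyze a random system. Say that a cell is *free on $J$* if $x_v\ne0$ for all $v\in J$.

**Lemma 3.** *Let $\mathcal T$ be the set of all tests or the set of singleton tests. For $\ell=(J,s)\in\mathcal T$, let $\beta_\ell$ be a function of $x_{J^+}$. Draw all values of all these functions independently and uniformly from the unit circle. Let $\mathcal F^\circ$ be the space of complex functions with*
$$\sum_{x_J:\ x\text{ free on }J}\beta_\ell(x)f(x)=0\qquad\text{for all }\ell=(J,s)\in\mathcal T\text{ and all }x_{-J}.\tag{4}$$
*Then $\mathbb E\dim\mathcal F^\circ\le N\big(\mathrm{Sh}(\mathcal T)+11k^{-1/6}\big)$.*

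*Proof.* We may assume that $j=\lfloor k^{1/6}\rfloor\ge11$. We construct a matrix $M$ with $Mf=f$ for all $f\in\mathcal F^\circ$. Applying $M$ to an orthonormal basis of $\mathcal F^\circ$ then shows that
$$\dim\mathcal F^\circ\le\sum_{x,x'}|M(x,x')|^2.\tag{5}$$

*Step 1: choosing words.* List the normal words on the conflict graph of $\mathcal T$ that have length at most $j$. Order them by length, and order the single letters by cluster size. Let $\mathcal N$ be the shortest initial segment of weight at least $j$, or the whole list if there is none. Then $\mathcal N$ is closed under taking factors. Its weight $W$ satisfies $1\le W\le j+1$. We claim that
$$\frac1W\le\mathrm{Sh}(\mathcal T)+\frac1j,\qquad\sum_{\text{letters }\ell\in\mathcal N}z_\ell|J_\ell|\le4j^2.\tag{6}$$

The first bound is clear if $W\ge j$. Otherwise $\mathcal N$ is the whole list. Let $a_i$ be the weight of all normal words of length $i$. Then $a_{i+i'}\le a_ia_{i'}$, and $a_i\le W/j<1$ for some $1\le i\le j$. So the weight of all normal words is at most $W/(1-W/j)$, and (3) gives the bound.

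For the second bound, the letters in $\mathcal N$ have total weight at most $j$. Those with $|J_\ell|\le3j$ therefore contribute at most $3j^2$. If a larger one occurs, all singleton tests are in $\mathcal N$, so $\lambda=\sum_v1/k_v$ satisfies $\rho\lambda\le j$. Tests with $|J_\ell|=i$ have total weight at most $\rho\lambda^i/i!$. Thus the larger letters contribute at most $j\sum_{i\ge3j}j^i/i!\le2j$.

*Step 2: discarding bad words.* For a cell $x$, let $\mathcal N_x$ consist of the words in $\mathcal N$ whose letters are distinct and on all of whose clusters $x$ is free. This set is closed under taking factors, and its weight $W_x$ is at least 1.

Every discarded word has the form $w_1\ell w_2$ with $w_1,\ell,w_2\in\mathcal N$, where $\ell$ occurs in $w_1$ or $x$ is not free on $J_\ell$. Each letter has weight at most $1/k$. A uniformly random cell fails to be free on $J$ with probability at most $|J|/k$. By (6), the average of $W-W_x$ is at most $W^2(j+4j^2)/k$. Since $1/W_x-1/W\le(W-W_x)/W$,
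$$\frac1N\sum_x\frac1{W_x}\le\frac1W+\frac{10j^3}k.\tag{7}$$

*Step 3: the matrix.* Fix $x$. A *walk* of type $w=\ell_1\cdots\ell_i\in\mathcal N_x$ is a sequence of cells $x=x^0,\dots,x^i$ in which $x^t\ne x^{t-1}$, these two cells agree outside $J_{\ell_t}$, and $x^t$ is free on $J_{\ell_t}$. All cells of a walk have the same zero coordinates. The *phase* of the walk is
$$\prod_{t=1}^i\Big(-\frac{\beta_{\ell_t}(x^t)}{\beta_{\ell_t}(x^{t-1})}\Big).$$

A walk is *fresh* if each step gives every attribute in its cluster a value that the attribute has not had before. It is *stopped* if only its last step violates this. Let $A_w$ and $B_w$ be the sums of the phase times $f(x^i)$ over the fresh and the stopped walks of type $w$, respectively.

Let $f\in\mathcal F^\circ$. Applying (4) at the end of each fresh walk gives $A_w=A_{w\ell}+B_{w\ell}$ whenever $w\ell\in\mathcal N_x$. The empty word has $A_\emptyset=f(x)$. Hence, for every $w\in\mathcal N_x$, the value $f(x)$ equals $A_w$ plus the sum of $B_{w'}$ over the nonempty prefixes $w'$ of $w$. Averaging with weights $z_w$ gives
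$$f(x)=\frac1{W_x}\Big(\sum_{w}z_wA_w+\sum_{w\ne\emptyset}u_wB_w\Big).$$
Here $u_w$ is the weight of the words in $\mathcal N_x$ with prefix $w$, so $u_w\le z_wW_x$. The right side is a linear form in $f$, and we take it as row $x$ of $M$.

*Step 4: orthogonality.* The *log* of a walk is the unordered set of triples $(\ell_t,\,x^{t-1}_{J^+},\,x^t_{J^+})$, where $J=J_{\ell_t}$. The letters are distinct and each step changes the cell. So walks with different logs have different monomials as phases, and these are orthogonal. For walks from $x$, freshness depends only on the log: the values written to each attribute must differ from one another and from its initial value.

A fresh walk is determined by its log. To see this, say that $\ell$ *writes* the attributes in $J_\ell$ and *reads* those in $J_\ell^+$. By freshness, the value of $v$ that $\ell$ reads identifies the last preceding writer of $v$, if there is one. The log therefore determines the order of the writers of $v$, and the position among them of each other reader.

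Two letters conflict exactly when one writes an attribute that the other reads. So two fresh walks with the same log order every conflicting pair alike. Sorting one type into the other then swaps only non-conflicting pairs. The types are thus equivalent and, being normal, equal. The log also gives the values written, so the walks coincide.

It follows that at most $j$ stopped walks share a log, because the log and the last letter determine such a walk.

There are at most $1/z_w$ fresh walks of type $w$. Before the last step, each attribute has had at most $j$ values. So if $w$ ends in the letter $\ell(w)$, there are at most $j|J_{\ell(w)}|/(kz_w)$ stopped walks of type $w$. Orthogonality, with Cauchy–Schwarz within each log, gives
$$\mathbb E\sum_{x'}|M(x,x')|^2\le\frac1{W_x}+\frac{j^2}k\sum_{w\ne\emptyset}z_w|J_{\ell(w)}|\le\frac1{W_x}+\frac{j^2}{k}\cdot W\cdot4j^2\le\frac1{W_x}+\frac{8j^5}k.$$
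Together with (5)–(7), this bounds $\mathbb E\dim\mathcal F^\circ/N$ by $\mathrm{Sh}(\mathcal T)+1/j+9j^5/k\le\mathrm{Sh}(\mathcal T)+11k^{-1/6}$. ∎

**Theorem 1.** *Consider any causal DAG as in Section 2.1.*

*(a) In every world, $\sigma\ge\varphi$.*

*(b) Suppose that the ends of every edge within $\mathcal I$ have a common hidden parent, as happens when one hidden attribute affects all of $\mathcal I$. If the hidden attributes have sufficiently many states, depending on the DAG and the observed domain sizes, then $\sigma\le\varphi+11k^{-1/6}$ in almost every world.*

*(c) With any hidden attributes, or none, almost every world satisfies*
$$\varphi_1-\frac{1+\ln^2r}{r-1}\le\sigma\le\varphi_1+11k^{-1/6}.$$
*The lower bound holds in every world. The upper bound already holds for the solution space of the singleton tests.*

*Proof.* Part (a) is Lemma 2.

*Lower bound in (c).* Put $\lambda=\sum_v1/k_v$. There are at most $N\rho(e^\lambda-1-\lambda)$ equations with $|J|\ge2$. If $\rho\lambda\le\ln r$, then $\lambda\le1$, and this number is at most $N\rho\lambda^2\le N\ln^2r/\rho$. Lemma 2 for the singleton tests then gives the bound.

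Suppose instead that $\rho\lambda>\ln r$. Under Shearer's condition, (2) shows that $q$ decreases as $U$ grows, and hence that $\varphi_1\le\prod_v(1-p_v)\le e^{-\rho\lambda}$. So in any case $\varphi_1<1/r$, and the bound is trivial.

*Upper bounds.* Let $\mathcal T$ be all tests in (b), and the singleton tests in (c). Fix functions $\beta_\ell$ for which $\dim\mathcal F^\circ$ is at most the bound of Lemma 3. We construct complex parameters such that $Q^s_J-Q^1_J=\beta_\ell$ on the cells free on $J$, for each $\ell=(J,s)\in\mathcal T$. The construction is a parity argument in the style of [10, 11].

Start with $\theta_v(a\mid\cdot)=0$ for all $a\ne0$. The rows with $s=1$ are never changed, so $Q^1_J$ vanishes on free cells. Treat the tests in order of increasing $|J|$. We can add any constant $c$ to $Q^s_J$ at one value $x_{J^+}=y$ that is free on $J$, as follows.

Choose a spanning tree of links in $J$. For each tree edge, append a new independent uniform sign to a hidden parent of both ends. Let $\xi_v$ be the product of the new signs at $v$. For each $v\in J$, add $c_v\xi_v$ to $\theta_v(y_v\mid s,y_{\mathrm{pa}(v)},L)$, where $\prod_{v\in J}c_v=c$.

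For $B\subseteq J$, the product $\prod_{v\in B}\xi_v$ equals 1 if $B$ is $\emptyset$ or $J$, and has mean zero otherwise. On free cells, therefore, $Q^s_J$ changes as required, and $Q^s_{J'}$ is unchanged unless $J'\supseteq J$. Finitely many such steps realize all the $\beta_\ell$. Singleton tests need no signs, so (c) needs no assumption on hidden attributes. In (b), surplus hidden states receive probability zero.

At these parameters, let $\mathcal F_i$ consist of the complex solutions of $\mathcal T$ that vanish on all cells with more than $i$ zero inadmissible coordinates. For $f\in\mathcal F_i$, keep its values on the cells with exactly $i$ such coordinates, and set the others to zero. The result satisfies (4). Indeed, if $x_{-J}$ has exactly $i$ zeros, the terms of (1) omitted from (4) vanish. Otherwise all terms of (4) vanish.

This map has kernel $\mathcal F_{i-1}$, and its images for different $i$ have disjoint supports. So the solution space of $\mathcal T$ has dimension at most $\dim\mathcal F^\circ$. Lemma 1 transfers this bound to almost every world. ∎

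Theorem 1 also shows why fairness must be assessed on the graph where the classifier is deployed. LatentPre deletes the edges between two blocks of inadmissible attributes. Suppose that the true graph is complete and each block has total weight $0.6$. Then $\varphi_1=0.16$ for the pruned graph, but $\varphi_1=0$ for the true one.

### 5.2 The Threshold for Usability

To pass from a small share to exact impossibility, we use the following lemma.

**Lemma 4.** *Let $E\subseteq\mathbb R^{n_1}\otimes\dots\otimes\mathbb R^{n_m}$ be a subspace with $\dim E<(t+1)^m$. For almost every choice of $t$ vectors in each factor, no nonzero $f\in E$ has zero contraction with each of these vectors.*

*Proof.* As in Lemma 1, one good choice suffices. We use induction on $m$, the case $m=0$ being trivial.

Put $E_0=E$. Given $E_i$, choose $b_{i+1}\in\mathbb R^{n_m}$ so that contraction with it has maximum rank on $E_i$. Let $I_i$ be the image and $E_{i+1}\subseteq E_i$ the kernel. The numbers $\dim I_i$ are nonincreasing and sum to $\dim E$. So $\dim I_i<(t+1)^{m-1}$ for $i\ge t$.

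By induction, choose vectors in the first $m-1$ factors that are good for all these $I_i$. Use $b_1,\dots,b_t$ in the last factor. A nonzero $f$ with all contractions zero would lie in $E_i\setminus E_{i+1}$ for some $i\ge t$. Its image in $I_i$ would contradict our choice. ∎

Let $\mathrm{An}(v)$ consist of $v$ and the attributes that have a directed path to $v$ inside $\mathcal I$. Let $H_v$ be the skeleton of the DAG on $\mathrm{An}(v)$.

**Theorem 2.** *For every $m$ and $0<\varepsilon<1$ there is an $r_0$ with the following property. Take any causal DAG as in Section 2.1 with $m$ inadmissible attributes and $r\ge r_0$ groups. Assume that $\varepsilon\le p_u\le1/\varepsilon$ for all $u\in\mathcal I$, and let $v\in\mathcal I$.*

*(a) If $\mathrm{Sh}(H_v,p)\ge\varepsilon$, then $v$ is usable in every world.*

*(b) If $\mathrm{Sh}(H_v,(1-\varepsilon)p)=0$, then in almost every world no fair classifier depends on $v$.*

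*Proof.* The equations (1) separate over the values of $\mathcal A$, so we may assume that $\mathcal A=\emptyset$. A fair function for the model restricted to $\mathrm{An}(v)$ is fair for the full model, because the other attributes sum out. Conversely, fixing the other attributes in a fair function gives a fair function for the restricted model. So we may assume that $\mathcal I=\mathrm{An}(v)$. Note that $k\ge\varepsilon\rho$ and $N\le(\rho/\varepsilon)^m$.

(a) For large $r$, Theorem 1(c) gives $\sigma>1/k_v$. The functions that ignore $x_v$ have share only $1/k_v$.

(b) We use only the singleton tests. Such a test at $u$ requires zero contraction, in coordinate $u$, with a zero-sum vector that depends on $x_{\mathrm{pa}(u)}$. Any choice of these vectors arises from some real parameters.

Let $\Delta_uf$ be $f$ minus the function obtained from it by setting $x_u=0$, and put $\Delta_B=\prod_{u\in B}\Delta_u$. Contraction in coordinate $u$ with a zero-sum vector gives the same result on $f$ and on $\Delta_uf$.

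Since $v$ has no children in $\mathcal I$, a solution $f$ that depends on $x_v$ gives a nonzero solution $\Delta_vf$ that vanishes at $x_v=0$. Apply Lemma 1 to the singleton tests together with this vanishing condition. It then suffices to find one choice of vectors for which every solution ignores $x_v$.

Put $t=\lfloor\varepsilon\rho/2\rfloor$. Divide the $\rho$ tests at each attribute into batches of sizes $\rho-2t$, $t$ and $t$.

*First batch: a small solution space.* The weights $(\rho-2t)/k_u$ are at least $(1-\varepsilon)p_u$, so their Shearer value is zero. By Theorem 1(c), we can choose this batch so that its solution space $E$ has dimension at most $11k^{-1/6}N$. For large $r$, this is less than $(t+1)^m$.

*Second batch: no interaction of all attributes.* View $\Delta_{\mathcal I}E$ as a subspace of $\bigotimes_u\mathbb R^{k_u-1}$. Choose $t$ vectors per attribute by Lemma 4. Extend each to a zero-sum vector by adding an entry for the value 0, and use it for all values of the parents. Contractions with these vectors commute with differences in the other coordinates. So every solution of the first two batches has $\Delta_{\mathcal I}f=0$.

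*Third batch: interactions extend to parents.* Consider an attribute $w$ with parent set $P\ne\emptyset$. Divide a basis of the zero-sum vectors in $\mathbb R^{k_w}$ into $n=\lceil(k_w-1)/t\rceil$ groups of at most $t$ vectors. For large $r$, the number $n$ is bounded in terms of $\varepsilon$.

Color $\mathrm{Dom}(P)$ with $n$ colors so that the following holds. For every $y$ and every color, there is a box $\prod_{u\in P}\{y_u,y'_u\}$, with all $y'_u\ne y_u$, whose corners other than $y$ have that color. Such a coloring exists for large $r$. Each $y$ lies in $k-1$ boxes that meet only in $y$, so a random coloring fails with probability at most $nN(1-n^{-2^m})^{k-1}<1$. At parent values of color $i$, use the vectors of group $i$, padded with zero vectors.

*Conclusion.* Suppose that a solution $f$ of all three batches depends on $x_v$. Choose a maximal set $B\ni v$ with $\Delta_Bf\ne0$. Then $B\ne\mathcal I$. Every attribute has a path to $v$, so some $w\in B$ has a parent outside $B$.

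Put $P=\mathrm{pa}(w)$ and $g=\Delta_{B\setminus(P\cup\{w\})}f$. These differences commute with the tests at $w$, so $g$ satisfies those tests. Let $h$ be the contraction of $g$ in coordinate $w$ with a basis vector from group $i$. Then $h$ vanishes wherever $x_P$ has color $i$.

Maximality gives $\Delta_{B\cup P}f=0$, so $\Delta_Ph=0$. Hence the alternating sum of $h$ over every box in the coordinates $P$ is zero. The property of the coloring now forces $h=0$. This holds for every basis vector, so $\Delta_wg=0$. Therefore $\Delta_Bf=0$, a contradiction. ∎

As an illustration, take a chain $X_1\to X_2\to X_3$ with many groups, in which each attribute has about $2.5r$ values. Then $p\approx0.4$, and the polynomials for the three ancestral sets are
$$1-p\approx0.6,\qquad1-2p\approx0.2,\qquad1-3p+p^2\approx-0.04.$$
So $X_1$ and $X_2$ are usable in every world. In almost every world, no fair classifier or fair attribute depends on $X_3$.

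### 5.3 Exact Dimension for Complete DAGs

When no edge can be ruled out, the problem has an exact solution at all sizes. Let $\mathcal I=\{1,\dots,m\}$, with $u\to v$ whenever $u<v$. Let there be one hidden attribute, with $\tau\ge1$ states, that is a parent of all of $\mathcal I$. The case $\tau=1$ has no confounding.

Put $N_t=k_1\cdots k_t$, with $N_0=1$. Starting from $d_0=1$ and $c_0=r-1$, define
$$d_t=\max\{d_{t-1},\ k_td_{t-1}-c_{t-1}\},\qquad c_t=\min\{(k_t+1)c_{t-1},\ c_{t-1}+r\tau(N_t-N_{t-1})\}.$$

**Theorem 3.** *In almost every world on this DAG, $\sigma=d_m/N_m$, and attribute $t$ is usable if and only if $d_t>d_{t-1}$. If all $k_t$ equal $k$, then for every $\tau$ this condition is*
$$\Big(1+\frac1k\Big)^{t-1}<\frac{r(k-1)}{(r-1)k}.\tag{8}$$

*Proof.* Again assume that $\mathcal A=\emptyset$. Let $\Omega_t$ be the set of tuples $(s,l,x_1,\dots,x_t)$. Let $\mathcal C_t$ consist of the functions $g$ on $\Omega_t$ for which
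$$\sum_l\mathbb P[L=l]\sum_{x_J}g(s,l,x)\prod_{v\in J}\theta_v(x_v\mid s,x_{<v},l)$$
is independent of $s$, for every $J\subseteq\{1,\dots,t\}$ and every value of the other coordinates. The empty set $J$ is included, so $\mathcal C_0$ has codimension $r-1$.

Let $\mathcal D_t\subseteq\mathcal C_t$ consist of the functions that ignore $s$ and $l$. Then $\mathcal D_m=\mathcal F$. As in the proof of Theorem 2, attribute $t$ is usable exactly when $\dim\mathcal D_t>\dim\mathcal D_{t-1}$.

Fix $t$. Write $\Omega=\Omega_{t-1}$ and $C=\mathcal C_{t-1}$. Let $(B,B')$ be either $(\mathcal C_{t-1},\mathcal C_t)$ or $(\mathcal D_{t-1},\mathcal D_t)$. Regard a function on $\Omega_t$ as the tuple of its slices $g_i$ at $x_t=i$, and put $(\Theta g)(\omega)=\sum_i\theta_t(i\mid\omega)g_i(\omega)$. Separating the cases $t\notin J$ and $t\in J$ gives
$$B'=\{g:\ g_i\in B\text{ for all }i,\ \Theta g\in C\}.$$

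Let $E$ be the space of tuples $(g_i-c)_i$ with $g_i\in B$ and $c\in C$. Since $B\subseteq C$, its dimension is $(k_t-1)\dim B+\dim C$. The map $g\mapsto(g_i-\Theta g)_i$ sends $B'$ onto the kernel of $\Theta|_E$. Its own kernel is a copy of $B$.

We claim that $\Theta|_E:E\to\mathbb R^\Omega$ is injective or surjective in almost every world. Let $\Sigma$ be the set of $\omega$ at which some kernel element is nonzero. Equivalently, some $g\in B'$ has unequal values $g_i(\omega)$. Lemma 1, applied with and without the equations making these values equal, shows that $\Sigma$ is the same in almost every world.

Relabeling the values of $S$, $L$ and the earlier attributes preserves null sets and acts transitively on $\Omega$. So $\Sigma$ is empty or all of $\Omega$. If it is empty, the map is injective.

Otherwise we use a perturbation argument of Flanders [12]. The space $E$ does not depend on $\theta_t$, and rescaling a row of $\theta_t$ does not change the rank. So almost every $\theta_t$ gives the largest rank attained by any real array. Let $\Theta'$ come from any array, and let $h$ be in the kernel. Then $\Theta'h$ lies in the image, since otherwise $\Theta+\epsilon\Theta'$ would have larger rank for small $\epsilon\neq0$. Taking arrays with one nonzero entry puts the indicator of every $\omega\in\Sigma$ in the image. This proves the claim.

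It follows that
$$\dim B'=\max\{\dim B,\ k_t\dim B-\operatorname{codim}C\}.$$
The two choices of $(B,B')$ give $\dim\mathcal D_t=d_t$ and $\operatorname{codim}\mathcal C_t=c_t$.

Finally, let all $k_t$ equal $k$. Attribute $t$ is usable exactly when $(k-1)d_{t-1}>c_{t-1}$. In that case also $(k-1)\dim\mathcal C_{t-1}>c_{t-1}$, so $c_t=(k+1)c_{t-1}$. Thus, as long as the first $t$ attributes are usable,
$$c_t=(r-1)(k+1)^t,\qquad d_t=rk^t-(r-1)(k+1)^t.$$
Substituting these values for $t-1$ gives (8). After the first failure, $d_t$ stays constant and $c_t$ does not decrease. So no later attribute is usable, and (8) also continues to fail. ∎

For fixed $r$ and large $k$, only about the first $k\ln\frac r{r-1}$ attributes are usable. If $k\le r$, none is, and blocking paths already gives every fair classifier.

## 6 Related Work

The closest earlier result is the characterization of justifiable fairness under faithfulness by Salimi et al. [2]. Our results concern generic data and arbitrary classifiers, so they allow the cancellations that it excludes. LatentPre [1] proposes to recover signal from inadmissible attributes and proves that its latent model is identifiable. It does not bound the signal that a fair classifier can keep.

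Kilbertus et al. [13] remove proxy effects by cancellation in structural equation models. Zuo et al. [14] and Chikahara [15] learn interventionally fair predictors from partially known graphs. Nilforoshan et al. [16] prove generic limitations of counterfactual and path-specific fairness. For a single inadmissible attribute, usability reduces to the known rank criterion for perfect privacy [17]. To our knowledge, no earlier work gives the dimension or the threshold for interacting attributes.

Ambainis, Kempe and Sattath [6] extended the local lemma to subspaces, and Sattath et al. [7] extended Shearer's bound. He et al. [8] proved that the latter is tight for arbitrary local subspaces of suitably large dimension. Their result does not cover constraints that come from probability tables, which act separately at each value of the parents. Our error bound is also uniform over graphs. The sum over normal words in Lemma 3 was suggested by Dymara's formula for weighted $L^2$-Betti numbers of Coxeter groups [9]. The random system is analogous to the matrix models for mixed free and classical independence of Charlesworth and Collins [18].

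## 7 Conclusion

Justifiable fairness does not always require discarding inadmissible attributes. In the models studied here, Shearer's bound guarantees how much can be kept. It is generically tight for large domains under rich confounding, or with many groups. For a fixed DAG with many groups and proportional domain sizes, it also decides, away from its boundary, which attributes can be used at all.

Two cases remain open. For incomplete DAGs with few groups and few hidden states, Theorem 1 only places the generic share between $\varphi$ and $\varphi_1+11k^{-1/6}$. Also, all our results concern exact fairness, and approximate fairness may have different thresholds.
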